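# Corner Facets, Rank-One Facets and the 0, ±1 Threshold for the Assignment Problem with a 0–1 Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q$ be the integer hull of the assignment problem of order $n$ with a 0–1 side equation in the partitioned case, where each of the four blocks must receive at least one edge. Alfakih, Yi and Murty found two classes of facets of $Q$. We prove that, at every feasible basis of the linear relaxation, every facet of Gomory's corner polyhedron gives a facet of $Q$. The two known classes are special members of this family, with moduli 2 and 3. We determine all facets of Chvátal rank one, and all facets when some part of the partition has two elements. If every part has at least three elements, some facet needs integer coefficients of size $2^{\Omega(n)}$. Hence, for $n\ge 49$, coefficients $0,\pm1$ suffice exactly when some part has two elements. We also separate the two known classes in polynomial time.

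**Key Words:** Constrained assignment problem, exact matching, corner polyhedron, Chvátal rank, facet lifting, separation.

# 1 Introduction

Let $I$ and $J$ be disjoint sets of $n$ rows and $n$ columns. We also regard them as the nodes of $K_{n,n}$, and the cells of $I\times J$ as its edges. We write $x(E)=\sum_{e\in E}x_e$ and $x(S,T)=x(S\times T)$. An *assignment* is a 0–1 solution of

$$x(i,J)=1\quad(i\in I),\qquad x(I,j)=1\quad(j\in J).\tag{1}$$

The bipartite exact matching problem asks for an assignment that avoids given cells and satisfies one further equation with 0–1 coefficients. It has a randomized polynomial algorithm [10], and a deterministic one is announced in the preprint [5]. Our subject is its polyhedral side.

Alfakih, Yi and Murty [1] reduced the problem to linear optimization in the *partitioned case*. Here $I$ and $J$ are split into *parts* $I_1,I_2$ and $J_1,J_2$, which give the blocks

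$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1.$$

The constraints are (1) and

$$x(B_1)=r_1,\tag{2}$$

$$x\ge0.\tag{3}$$

They fix $x(B_t)=r_t$ for each $t$, where $r_2=|I_1|-r_1$, $r_4=|J_1|-r_1$ and $r_1+r_2+r_3+r_4=n$. Let $P$ be the polytope (1)–(3). Its integer points are called *solutions*, and their convex hull is denoted by $Q$. In [1] it is written $Q^{n,r_1}_{n_1,n_2}$, with $n_1=|I_1|$ and $n_2=|J_1|$.

If some $r_t$ is zero, then $Q=P$. We therefore assume throughout that all four $r_t$ are positive integers, and we put

$$s=\min\{|I_1|,|I_2|,|J_1|,|J_2|\}\ge2.$$

The main theorems of [1] give two classes of facets of $Q$. Those classes are incomplete even for $s=2$. The paper ends with three questions: how to complete the description, whether coefficients $0,\pm1$ always suffice, and how to separate the two classes. We prove the following.

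**(i)** Every facet of the corner polyhedron of every feasible basis of $P$ gives a facet of $Q$ (Theorem 1). This contains both facet theorems of [1].

**(ii)** The facets of Chvátal rank one are exactly the members of an explicit subfamily (Theorem 2).

**(iii)** For $s=2$, an explicit list of inequalities of modulus 2 completes the description of $Q$ (Theorem 3).

**(iv)** For $s\ge3$, some facet needs integer coefficients of size $2^{\Omega(n)}$ and $\Omega(n)$ different coefficients. This settles the $0,\pm1$ question for all parameters with $n\ge49$ (Theorem 4 and its corollaries).

**(v)** Each of the two classes of [1] can be separated in polynomial time (Theorem 5).

Several earlier results are close to these. Wang [14] gave a further class of facets for this problem. We have not compared that class with ours, and we claim no priority for individual inequalities of small modulus. Our inequalities of modulus 2 are label constraints of Jia, Svensson and Yuan [8], who used such constraints to prove an exponential lower bound on extension complexity. For the related polytope of perfect matchings with an odd number of red edges, Nägele, Nöbel and Zenklusen [11] found facets that need coefficients of size $\Omega(n)$ and $\Omega(\sqrt n)$ different coefficients. They also showed that separating all label constraints is NP-hard.

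Corner polyhedra and their description are due to Gomory [6]. They are relaxations, so their facets need not be facets of the integer hull in general. Our rank-one inequalities have the cyclic form of the Bell inequalities of [3], which Masanes [9] proved to be facets of a different polytope.

# 2 The Results

Write $Ax=d$ for (1) and (2), with one redundant equation of (1) removed. The matrix $A$ has $2n$ independent rows. By [1, Theorem 2], $\dim Q=n^2-2n$, and each inequality in (3) induces a facet of $Q$. These facets are called *trivial*. Thus the affine hull of $Q$ is $\{x:Ax=d\}$, and a facet determines its inequality up to positive scaling and addition of these equations.

Exchanging $I_1$ with $I_2$, exchanging $J_1$ with $J_2$, or transposing the array gives a problem of the same kind. We refer to these operations as *symmetries*. We denote the incidence vector of $B_1$ by $c$.

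## 2.1 Level Maps and the Feasible Bases of $P$

A *level map of modulus $m$* is a map $\ell:I\cup J\to\mathbb Z_m$. Its *labels* $\gamma_{ij}$ and its *residue* $b$ are the following elements of $\mathbb Z_m$:

$$\gamma_{ij}=\ell(i)-\ell(j)+c_{ij},\qquad b=\sum_{i\in I}\ell(i)-\sum_{j\in J}\ell(j)+r_1.\tag{4}$$

We write $[g]$ for the representative of $g$ in $\{0,\dots,m-1\}$, and we identify $b$ with $[b]$. Every integer vector $y$ satisfying (1), whatever its signs, satisfies

$$\sum_e\gamma_ey_e=b+y(B_1)-r_1\quad\text{in }\mathbb Z_m.\tag{5}$$

A cell with label 0 is a *zero cell*. We call $\ell$ *admissible* if $b\neq0$ and some point of $P$ is supported on zero cells.

It helps to arrange the nodes on a circle. Give the node $v$ the *position* $4\ell(v)+\tau(v)\in\mathbb Z_{4m}$, where $\tau=0,1,2,3$ on $J_1,I_2,J_2,I_1$ respectively. The nodes at position $q$ form the *class* $V_q$. A cell with its row at position $p$ and its column at position $q$ has label $g$ iff $p-q=4g\pm1$.

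The zero cells are therefore the cells between consecutive classes. Those between $V_q$ and $V_{q+1}$ form *link* $q$. This link lies in $B_4,B_3,B_2,B_1$ for $q\equiv0,1,2,3\pmod 4$ respectively.

The *alternating vector* $z$ of a cycle has entries $+1$ and $-1$ alternately on the cycle, and 0 elsewhere. The columns of $A$ belonging to a set of cells have rank $2n$ iff these cells form a connected spanning graph that has a cycle with $z(B_1)\ne0$. Indeed, connectivity is the condition for the rows (1) to have rank $2n-1$, and their kernel is spanned by alternating vectors.

**Lemma 1** *Let $1\le\beta\le m-1$. A level map is admissible with residue $\beta$ iff there are integers $h_q\ge0$, $q\in\mathbb Z_{4m}$, such that*

$$|V_q|=1+h_{q-1}+h_q,\qquad \sum_{\text{links }q\text{ in }B_t}h_q=\begin{cases}r_t-\beta,&t=1,3,\\ r_t-(m-\beta),&t=2,4.\end{cases}\tag{6}$$

*In that case every label occurs, the zero cells have rank $2n$, and some point of $P$ has exactly the zero cells as its support.*

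**Proof.** Let $x\in P$ be supported on zero cells, and let $f_q$ be its total on link $q$. Then $f_{q-1}+f_q=|V_q|$. So the totals on odd links have a common fractional part $\varphi$, and $f_q+\varphi$ is an integer for even $q$. The $m$ links in $B_1$ are odd and have total $r_1$, so $m\varphi$ is an integer.

Subtract $\varphi$ from the odd totals and add it to the even totals. The results are nonnegative integers with the same consecutive sums, so they are the link totals of an assignment $y$ on zero cells. Since $y(B_1)=r_1-m\varphi$, equation (5) gives $b=m\varphi$. If $b=\beta$, the numbers $h_q=\lfloor f_q\rfloor$ satisfy (6).

Conversely, assume (6). Spread the amount $h_q+\beta/m$ evenly over each odd link $q$, and $h_q+1-\beta/m$ over each even link $q$. This gives a point of $P$ whose support is the set of zero cells, and the first part of the proof gives $b=\beta$. All classes are nonempty, so all labels occur and the zero cells form a connected spanning graph. One node from each class gives a cycle with $z(B_1)=\pm m$. ∎

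In particular, admissible maps with modulus $m$ and residue $b$ exist iff $1\le b\le\min\{r_1,r_3\}$ and $1\le m-b\le\min\{r_2,r_4\}$. The moduli that occur are $2,\dots,s$.

For an admissible map, a *transversal* is a choice of one node from each class. By (6), the remaining nodes have a perfect matching with $h_q$ cells in each link $q$. We call such a matching a *filling*.

**Lemma 2** *Let $\mathcal B$ be a feasible basis of $P$ whose basic solution is not integral. There is an admissible level map for which all cells of $\mathcal B$ are zero cells and the following holds. A vector $x$ with $Ax=d$ and integer nonbasic part is integral iff $\sum_{e\notin\mathcal B}\gamma_ex_e=b$. Every admissible level map arises in this way.*

**Proof.** The $2n$ cells of $\mathcal B$ form a connected spanning graph with exactly one cycle. Choose the sign of its alternating vector $z$ so that $m=z(B_1)>0$. The equations $\ell(j)=\ell(i)+c_{ij}$, $(i,j)\in\mathcal B$, are then consistent modulo $m$. They determine $\ell$ up to a constant.

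Given $x$, solve (1) on a spanning tree of $\mathcal B$ to obtain an integer vector $y$ that satisfies (1) and has the same nonbasic part as $x$. Then

$$x=y+\frac{r_1-y(B_1)}{m}\,z.$$

So $x$ is integral iff $y(B_1)\equiv r_1\pmod m$, which by (5) is the stated condition. The basic solution is not integral, so $b\ne0$ and $\ell$ is admissible.

Conversely, let $\ell$ be admissible. Take the cycle of a transversal and a filling, and attach each cell of the filling to the cycle by one more zero cell. These $2n$ cells form a basis that gives $\ell$. Its basic solution is $b/m$ and $1-b/m$ alternately on the cycle, 1 on the filling, and 0 elsewhere. ∎

## 2.2 Nontrivial Facets of $Q$

### 2.2.1 The Corner Facets

The *corner polyhedron* of a feasible basis $\mathcal B$ is

$$C(\mathcal B)=\operatorname{conv}\{x\in\mathbb Z^{I\times J}:Ax=d,\ x_e\ge0\text{ for }e\notin\mathcal B\}.$$

If the basic solution is integral, $C(\mathcal B)$ is described by these equations and sign constraints alone.

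For $b\in\mathbb Z_m\setminus\{0\}$, let $\Pi(m,b)$ be the set of functions $\pi:\mathbb Z_m\to\mathbb R$ such that, for all $g,g'$,

$$\pi(0)=0,\qquad\pi(g)+\pi(b-g)=1,\qquad\pi(g)+\pi(g')\ge\pi(g+g').\tag{7}$$

These conditions imply $\pi(b)=1$ and $0\le\pi\le1$, so $\Pi(m,b)$ is a polytope. The *master cyclic group polyhedron* is the convex hull of the nonnegative integer solutions of $\sum_{g\ne0}g\nu_g=b$ in $\mathbb Z_m$. Gomory [6] proved that it is described by $\nu\ge0$ and the inequalities $\sum_g\pi(g)\nu_g\ge1$, where $\pi$ runs over the vertices of $\Pi(m,b)$.

**Lemma 3** *If $\ell$ is admissible and $\pi\in\Pi(m,b)$, then*

$$\sum_{i\in I}\sum_{j\in J}\pi\big(\ell(i)-\ell(j)+c_{ij}\big)\,x_{ij}\ \ge\ 1\tag{8}$$

*is valid for $Q$. If $\ell$ comes from $\mathcal B$ as in Lemma 2, then $C(\mathcal B)$ is described by $Ax=d$, the nonbasic sign constraints, and (8) for the vertices $\pi$ of $\Pi(m,b)$.*

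**Proof.** Validity for $Q$ and for $C(\mathcal B)$ follows from (5) and subadditivity.

Let $\alpha x\ge\alpha_0$ be valid for $C(\mathcal B)$, written in the nonbasic variables. By Lemma 2 we may add $m$ to any nonbasic variable, so $\alpha\ge0$. For $g\neq0$, let $\alpha'_g$ be the least coefficient of a cell with label $g$. Placing $\nu_g$ on such a cell shows that $\alpha'\nu\ge\alpha_0$ is valid for the master polyhedron.

If $x$ satisfies the stated system, Gomory's theorem puts the vector $\nu_g=\sum_{\gamma_e=g}x_e$ in the master polyhedron. Hence $\alpha x\ge\alpha'\nu\ge\alpha_0$. ∎

**Theorem 1** *Let $\ell$ be admissible and let $\pi\in\Pi(m,b)$. Inequality (8) induces a facet of $Q$ iff $\pi$ is a vertex of $\Pi(m,b)$. Consequently, for every feasible basis $\mathcal B$, every facet-inducing inequality of $C(\mathcal B)$ is facet-inducing for $Q$.*

We prove Theorem 1 in Section 2.3. The facets (8) are nontrivial, because some point of $P$ has left-hand side 0.

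For example, Gomory's mixed-integer function $\pi(g)=\min\{[g]/b,\ (m-[g])/(m-b)\}$ is a vertex of $\Pi(m,b)$ [6]. So from a basis of any fractional vertex of $P$ we can write down, in $O(n^2)$ operations, a facet of $Q$ that cuts this vertex off.

### 2.2.2 The Facets of Rank One

A *Chvátal–Gomory cut* is an inequality $wx\ge\lceil\zeta\rceil$, where $w$ is integral and $\zeta=\min_{x\in P}wx$. A nontrivial facet has *rank one* if such a cut induces it. The intersection of all these cuts is the *Chvátal closure* of $P$, and finitely many cuts suffice to describe it [13].

**Theorem 2** *The rank-one facets of $Q$ are exactly those induced by*

$$\sum_e[k\gamma_e]\,x_e\ \ge\ m-1,\tag{9}$$

*where $\ell$ is admissible, $\gcd(b,m)=1$, and $kb\equiv-1\pmod m$. Two such level maps give the same facet iff they have the same modulus and differ by a constant. Each of these facets is induced by an inequality with coefficients $0,\pm1$.*

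**Proof.** The function $\pi(g)=[kg]/(m-1)$ satisfies (7). It is determined by $\pi(b)=1$ and the active constraints

$$\pi(-tb)+\pi(-b)=\pi(-(t+1)b),\qquad 0\le t\le m-2.$$

So it is a vertex, and (9) induces a facet by Theorem 1. The numbers

$$w_{ij}=\frac{[k\gamma_{ij}]-[k\ell(i)]+[k\ell(j)]-[k]c_{ij}}{m}$$

are integers of absolute value less than 2. On $P$, the left side of (9) equals $m(wx-\zeta)$ for a constant $\zeta$, and admissibility gives $\zeta=\min_Pwx$. Thus (9) reads $wx\ge\zeta+(m-1)/m$. Equality holds at an integer point, so the right side is $\lceil\zeta\rceil$.

Conversely, let the cut $wx\ge\lceil\zeta\rceil$ induce a nontrivial facet. It is not valid for $P$, since it would then induce a facet of $P$. So $\varphi=\lceil\zeta\rceil-\zeta$ lies in $(0,1)$. Take an optimal feasible basis with reduced costs $\bar w\ge0$. The cut becomes $\bar wx\ge\varphi$. The basic solution is not integral, and we let $\ell$ be the level map of Lemma 2.

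By that lemma, $\bar wx\equiv\varphi\pmod 1$ for every integer nonbasic part with label sum $b$, whatever its signs. So the homomorphism $x\mapsto\bar wx\bmod1$ factors through the label sum. Hence there is a fraction $k/m'$ in lowest terms, with $m'\mid m$, such that

$$\bar w_e\equiv k\gamma_e/m',\qquad\varphi\equiv kb/m'\pmod 1.$$

Reduce $\ell$ modulo $m'$. Zero cells remain zero cells, and the residue remains nonzero because $0<\varphi<1$. The reduced map is therefore admissible, and we now write $m$ for $m'$.

The facet is nontrivial, so every cell is used by some solution on it. Thus $0\le\bar w_e\le\varphi<1$, which gives $\bar w_e=[k\gamma_e]/m$. All labels occur, so $\varphi\ge(m-1)/m$. Hence $[kb]=m-1$, and the cut is (9).

Finally, the facet determines the set of points of $P$ that minimize the left side of (9). By Lemma 1, the union of their supports is the graph of zero cells. The modulus is the greatest common divisor of the numbers $z(B_1)$ over the cycles of this graph. Since the graph is connected, it also determines $\ell$ up to a constant. Adding a constant to $\ell$ changes nothing in (4). ∎

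We now locate the two classes of [1]. Let $b=1$, choose integer representatives of the levels, and let $\Lambda=\sum_I\ell(i)-\sum_J\ell(j)+r_1\in\mathbb Z$. The identity $[-y]=m\lceil y/m\rceil-y$ turns (9) into

$$\sum_{i,j}\Big\lceil\frac{\ell(i)-\ell(j)+c_{ij}}m\Big\rceil x_{ij}\ \ge\ \Big\lceil\frac\Lambda m\Big\rceil.\tag{10}$$

Up to symmetry, an inequality of the first class is given by a defining cell $(i_0,j_0)\in B_1$ and nonempty sets $K_R,K_C$. The second class requires $r_2,r_4\ge2$, and has in addition a defining cell $(i_1,j_1)\in B_4$ and nonempty sets $\tilde K_R,\tilde K_C$. The sets satisfy

$$\delta_1:=|K_R|+|K_C|-r_3-1=0,\qquad\delta_2:=|\tilde K_R|+|\tilde K_C|-r_2=0,\tag{11}$$

where the second condition applies only to the second class. These data split the parts as in the following table, which also assigns the levels.

| Part | First class, $m=2$ | Second class, $m=3$ |
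|---|---|---|
| $I_1$ | $i_0\mapsto-1$, rest $\mapsto0$ | $i_0\mapsto-1$, $\tilde K_R\mapsto0$, rest $\mapsto1$ |
| $I_2$ | $K_R\mapsto0$, rest $\mapsto1$ | $K_R\mapsto0$, $i_1\mapsto1$, rest $\mapsto2$ |
| $J_1$ | $j_0\mapsto2$, rest $\mapsto1$ | $j_0\mapsto3$, $j_1\mapsto1$, rest $\mapsto2$ |
| $J_2$ | $K_C\mapsto1$, rest $\mapsto0$ | $K_C\mapsto2$, $\tilde K_C\mapsto1$, rest $\mapsto0$ |

Condition (6) holds with $\beta=1$ and with $(h_0,h_1,\dots)$ equal, respectively, to

$$(0,\ |K_R|-1,\ r_2-1,\ r_1-1,\ r_4-1,\ |K_C|-1,\ 0,\ 0),$$

$$(0,\ |K_R|-1,\ |\tilde K_R|-1,\ 0,\ 0,\ 0,\ |\tilde K_C|-1,\ r_1-1,\ r_4-2,\ |K_C|-1,\ 0,\ 0).$$

The values of $\Lambda$ are $-3$ and $-5$. Multiplying (10) by $-1$ gives exactly inequalities (12) and (15) of [1]. Thus Theorems 3 and 4 of [1] are the cases of (9) with modulus 2 or 3 in which certain classes are single nodes.

### 2.2.3 All Facets When $s=2$

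By symmetry we may take $I_1=\{1,2\}$, so that $r_1=r_2=1$. Put $(\rho_j,\sigma_j)=(x_{1j},x_{2j})$ for $j\in J_1$, and $(\rho_j,\sigma_j)=(x_{2j},x_{1j})$ for $j\in J_2$. For $S\subseteq I_2$ and $T\subseteq J$, write $\bar S=I_2\setminus S$ and $\bar T=J\setminus T$.

**Theorem 3** *Let $I_1=\{1,2\}$. Then $Q$ is described by (1)–(3) and the inequalities*

$$x(S,\bar T)+x(\bar S,T)+\rho(\bar T)+\sigma(T)\ \ge\ 1,\tag{12}$$

*where $|T|=|S|+1$ and each of $T,\bar T$ meets both $J_1$ and $J_2$. These inequalities induce pairwise distinct facets, all of rank one.*

**Proof.** Take $m=2$, with level 1 on $S$, on $T$ and on row 2, and level 0 elsewhere. The classes $V_0,\dots,V_7$ are

$$J_1\cap\bar T,\quad\bar S,\quad J_2\cap\bar T,\quad\{1\},\quad J_1\cap T,\quad S,\quad J_2\cap T,\quad\{2\}.$$

Condition (6) holds with $h=(|V_0|-1,|V_2|-1,0,0,|V_4|-1,|V_6|-1,0,0)$, and (9) becomes (12). So the last assertion follows from Theorem 2.

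Now let $x\in P$ satisfy (12), and put $\lambda=x(1,J_1)$. Then $\rho(J_1)=\rho(J_2)=\lambda$ and $\sigma(J_1)=\sigma(J_2)=1-\lambda$. We look for a matrix $y$ with $0\le y\le x$ and all row and column sums equal to $\lambda$, which keeps the entries $\rho_j$ and is zero in place of the entries $\sigma_j$.

If $y$ exists, Birkhoff's theorem writes $y$ and $x-y$ as nonnegative combinations of assignments, with total weights $\lambda$ and $1-\lambda$. Each of these assignments has exactly one cell in $B_1$. Hence $x\in Q$.

Finding $y$ is a transportation problem on $I_2\times J$, with supplies $\lambda$, demands $\lambda-\rho_j\ge0$ and capacities $x_{ij}$. Total supply equals total demand. By the max-flow min-cut theorem, it is feasible iff $\Delta(S,T)\ge0$ for all $S,T$, where $\delta=|T|-|S|$ and

$$\Delta(S,T)=x(S,\bar T)+\lambda\delta-\rho(T)=x(\bar S,T)+\sigma(T)-(1-\lambda)\delta.\tag{13}$$

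The two expressions agree by (1).

The first expression is nonnegative if $\delta\ge2$, and the second if $\delta\le0$. So let $\delta=1$. If $T$ misses $J_1$ or $J_2$, then $\rho(T)\le\lambda$. If $\bar T$ misses $J_1$ or $J_2$, then $\sigma(T)\ge1-\lambda$. In both cases $\Delta(S,T)\ge0$. In the remaining case, adding the two expressions shows that $2\Delta(S,T)$ is the slack of (12). ∎

For example, Section 2.2.2 of [1] exhibits a fractional vertex with $n=8$, $|I_1|=2$ and $|J_1|=4$ that the facets of [1] do not cut off. At that point, (12) with $S=\{5,6,8\}$ and $T=\{1,2,6,7\}$ has left-hand side 0. The proof above is an instance of the disjunctive method of Balas [2], with two terms.

### 2.2.4 Facets with Large Coefficients When $s\ge3$

Three terms are enough to encode addition. The idea that a few commodities can encode linear equations goes back to Itai [7] and to De Loera and Onn [4].

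An *addition chain* is a sequence $1=a_0<a_1<\dots<a_N$ in which each $a_t$ with $t\ge1$ equals $a_{t'}+a_{t''}$ for some $t',t''<t$. Every finite set of positive integers lies in such a chain.

**Theorem 4** *Let $a_0,\dots,a_N$ be an addition chain. Suppose that $s\ge3$ and $\max_tr_t\ge3N+4$. Then there are a facet of $Q$, rows $i,i'$ and columns $j,j^0,\dots,j^N$ with the following property. For every inequality $\alpha x\ge\alpha_0$ inducing this facet there is $\mu>0$ such that*

$$\alpha_{ij^t}-\alpha_{i'j^t}-\alpha_{ij}+\alpha_{i'j}=\mu a_t\qquad(0\le t\le N).\tag{14}$$

**Proof.** By symmetry assume that $r_3$ is largest. Then $s=r_1+\min\{r_2,r_4\}$.

Let $X\subset\mathbb Z^3$ consist of the origin, the points $(a_t,0,0)$ and $(a_t,a_t,0)$ for $t\ge0$, and one point $(a_t,a_{t'},0)$ for each $t\ge1$. Then $|X|\le3N+3\le r_3-1$. Choose distinct nodes $v^+\in I_2$ and $v^-\in J_2$ for $v\in X$, and $i_k\in I_1$ and $j_k\in J_1$ for $k=1,2,3$. We define rows $p_k$, columns $q_k$ and a set $H$ of cells.

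**Case 1:** $r_1\ge2$. Put $p_k=i_k$, $q_k=j_k$ and $r'=(2,1,|X|-1,1)$.

**Case 2:** $r_1=1$, so that $r_2,r_4\ge2$. Choose new nodes $p_k\in I_2$ and $q_k\in J_2$, and put the cells $(i_k,q_k)$ and $(p_k,j_k)$ in $H$. Put $r'=(1,2,|X|+1,2)$.

In both cases put in $H$ all cells $(i_k,j_k)$, $(p_k,v^-)$, $(v^+,q_k)$ and $(u^+,v^-)$, for $u,v\in X$. Complete $H$ by a perfect matching of the unused nodes with $r_t-r'_t$ cells in $B_t$. The solutions inside $H$ span a face $Q_H$ of $Q$.

A solution inside $H$ uses exactly two of the cells $(i_k,j_k)$ in Case 1, and exactly one in Case 2. So exactly one pair $p_k,q_k$ is matched to the nodes $v^\pm$, and we call $k$ the *type* of the solution. Read $(u^+,v^-)$ as an arc from $u$ to $v$. Apart from cells determined by $k$, a solution of type $k$ is then an arbitrary path from $p_k$ through $X$ to $q_k$, together with cycles and loops covering the rest of $X$. When we name only a path, the rest is covered by loops.

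Define weights by

$$\omega(p_k,v^-)=v_k,\qquad\omega(v^+,q_k)=-v_k,\qquad\omega(u^+,v^-)=\max_l(v_l-u_l),$$

and $\omega=0$ elsewhere. By telescoping, the weight of a solution of type $k$ is the sum over its arcs $(u,v)$ of the nonnegative numbers $\max_l(v_l-u_l)-(v_k-u_k)$. So the solutions of weight 0 span a face $F_0$ of $Q_H$.

The path $p_3,(0,0,0),(1,0,0),q_3$ has weight 1, so $F_0\neq Q_H$. A proper face of $Q$ is the intersection of the facets containing it. Hence some facet of $Q$ contains $F_0$ but not $Q_H$. Let $\alpha x\ge\alpha_0$ induce this facet.

Adding row equations does not change the left side of (14), so we may assume $\alpha(v^+,v^-)=0$ for all $v$. Put $\phi_k(v)=\alpha(p_k,v^-)-\alpha(p_k,0^-)$. Every path $p_k,v,q_k$ has weight 0, so $\phi_k(v)+\alpha(v^+,q_k)$ is independent of $v$. Telescoping again, we find for every solution $x$ of type $k$ that

$$\alpha x-\alpha_0=\sum_{\text{arcs }(u,v)\text{ of }x}\big(\alpha(u^+,v^-)+\phi_k(u)-\phi_k(v)\big).\tag{15}$$

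Apply this to the path $p_k,u,v,q_k$. It gives

$$\alpha(u^+,v^-)=\phi_k(v)-\phi_k(u)\quad\text{whenever }k\text{ maximizes }v_k-u_k.\tag{16}$$

Suppose that $u_k-u_l=v_k-v_l$ with $k\ne l$. There are only three coordinates, so $k$ and $l$ are both maximizers for $(u,v)$, or both for $(v,u)$. By (16), $\phi_k-\phi_l$ takes the same value at $u$ and $v$. Thus on $X$ we can write $\phi_1-\phi_3=\xi(v_1)$ and $\phi_2-\phi_3=\eta(v_2)$, where $\xi(0)=\eta(0)=0$ and $\xi(v_1)-\eta(v_2)$ depends only on $v_1-v_2$.

Comparing $(a_t,a_t,0)$ with the origin gives $\xi(a_t)=\eta(a_t)$. Comparing $(a_t,a_{t'},0)$ with $(a_{t''},0,0)$ gives $\xi(a_t)=\xi(a_{t'})+\xi(a_{t''})$. By induction, $\phi_k(v)=\phi_3(v)+\mu v_k$ on $X$, where $\mu=\xi(1)$.

This is (14) with $i=p_1$, $i'=p_3$, $j=0^-$ and $j^t=(a_t,0,0)^-$. Moreover, (15) and (16) give $\alpha x-\alpha_0=\mu\,\omega x$ on $Q_H$. The facet does not contain $Q_H$, so $\mu>0$. ∎

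**Corollary 1** *Let $s\ge3$, $n\ge13$ and $N=\lfloor(n-13)/12\rfloor$. Then $Q$ has a facet such that every inequality inducing it has more than $(N+1)/20$ different coefficients. If the coefficients are integers, one of them has absolute value at least $2^{N-2}$.*

**Proof.** We have $\max_tr_t\ge\lceil n/4\rceil\ge3N+4$. Apply Theorem 4 with $a_t=2^t$. If $\alpha$ is integral, (14) with $t=0$ gives $\mu\ge1$, and (14) with $t=N$ gives the bound on the size.

Put $M=N+1$, and let $\alpha$ take $D$ different values. The numbers $\mu2^t$ have $2^M$ distinct subset sums. By (14), each of these is a difference of two sums of at most $2M$ coefficients. Hence $2^M\le\binom{2M+D}{D}^2$. If $D\le M/20$, the binomial coefficient is at most $(41e)^{M/20}<2^{7M/20}$, a contradiction. ∎

**Corollary 2** *For $n\ge49$ the following are equivalent:*

*(a) $s=2$;*

*(b) the Chvátal closure of $P$ equals $Q$;*

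*(c) every facet of $Q$ is induced by an inequality with coefficients $0,\pm1$.*

**Proof.** Theorem 3 shows that (a) implies (b). Under (b), finitely many Chvátal–Gomory cuts describe $Q$, so every nontrivial facet has rank one and Theorem 2 gives (c). Since $N\ge3$, Corollary 1 shows that (c) implies (a). ∎

## 2.3 Lifting Facets from a Single Cycle

Fix an admissible level map and a vertex $\pi$ of $\Pi(m,b)$. Call a solution *tight* if it satisfies (8) with equality. We first treat the case in which every class is a single node. We then pass to larger classes by duplicating rows and columns, which is the idea behind the lifting in [1, Lemma 6].

**Lemma 4** *Suppose that every class is a single node. Then every cell belongs to a tight solution. If $\alpha x=\alpha_0$ for all tight solutions, then $\alpha$ is a linear combination of the rows of $A$ and the vector $(\pi(\gamma_e))_e$.*

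**Proof.** Identify the nodes with their positions. By (6), $r_1=b$. Every assignment has $0\le x(B_1)\le m$, and $0<b<m$. So, by (5), an assignment is a solution iff its labels sum to $b$.

The zero cells form a cycle of length $4m=2n$, which is a basis. After subtracting a combination of the equations, we may assume that $\alpha$ vanishes on the zero cells.

*Step 1: one nonzero label.* Let $e$ have label $b$. Deleting its ends from the cycle leaves two paths, each with an even number of nodes. So there is a unique assignment $M(e)$ consisting of $e$ and zero cells. It is a tight solution, and hence $\alpha_e=\alpha_0$.

Row $p$ has two cells with label $b$, in the columns $p-4b\pm1$. If $e$ is one of them, then $M(e)$ must match row $p-4b$ to the other column. By uniqueness, the two assignments differ only in the rows $p$ and $p-4b$. This also shows that every zero cell belongs to some $M(e)$.

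*Step 2: two nonzero labels.* Let $g\ne0,b$, let $p$ be a row, and put $p^*=p+4(b-g)$. The two cells with label $b$ in row $p^*$ lie in the columns $p-4g\pm1$. Since $p\notin\{p^*,p^*-4b\}$, row $p$ has the same partner $q$ in the two corresponding assignments of Step 1.

In each of them, exchange the partners of $p$ and $p^*$. The nonzero cells become $(p,p-4g\pm1)$, with label $g$, and $(p^*,q)$, with label $b-g$. Both results are tight solutions, so

$$\alpha(p,p-4g-1)=\alpha(p,p-4g+1)=\alpha_0-\alpha(p^*,q).$$

The first assertion of the lemma is now proved. We have also shown that two cells with label $g$ in the same row have equal coefficients.

The reflection $v\mapsto1-v$ of the positions exchanges rows and columns and preserves labels, so it preserves tight solutions. Hence the same conclusion holds for columns. The cells with label $g$ form a single cycle, so they all have the same coefficient. Therefore $\alpha_e=\theta(\gamma_e)$ for a function $\theta$ with $\theta(0)=0$ and $\theta(g)+\theta(b-g)=\alpha_0$ for all $g$.

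*Step 3: the active subadditivity constraints.* Suppose that $\pi(g)+\pi(g')=\pi(g+g')$ with $g,g'\ne0$. If $g+g'\ne0$, put $(g_1,g_2,g_3)=(g,g',b-g-g')$. If $g+g'=0$, then $\pi(g')=0$ and so $g'\neq b$; put $(g_1,g_2,g_3)=(g,b,g')$. In both cases $g_1$, $g_2$ and $g_1+g_2$ are nonzero, and

$$g_1+g_2+g_3=b,\qquad\pi(g_1)+\pi(g_2)+\pi(g_3)=1.$$

Take a cell $e=(p,q)$ with label $b$. The rows $p$, $p'=p-4g_1$ and $p''=p'-4g_2$ are distinct. Let $q'$ and $q''$ be the partners of $p'$ and $p''$ in $M(e)$. Rematch the three rows by the cells $(p,q')$, $(p',q'')$ and $(p'',q)$. Their labels are $g_1,g_2,g_3$, so the result is a tight solution. Hence $\theta(g)+\theta(g')+\theta(b-g-g')=\alpha_0$, that is, $\theta(g)+\theta(g')=\theta(g+g')$.

Thus $\theta-\alpha_0\pi$ satisfies, as a homogeneous equation, every constraint of (7) that is active at $\pi$. Since $\pi$ is a vertex, $\theta=\alpha_0\pi$. ∎

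**Proof of Theorem 1.** Let $\pi$ be a vertex. The subarray on any transversal, with side equation $x(B_1)=b$, satisfies the hypothesis of Lemma 4. A tight solution of this subarray, together with a filling, is a tight solution of the whole array.

Suppose that $\alpha x=\alpha_0$ for all tight solutions. Let $i$ and $i'$ be distinct rows in one class. By (6), one of the two links at this class has $h_q\ge1$. The class at the other end of that link has at least two columns, and we fix one of them, $j'$.

Let $j\ne j'$ be any column. Choose a transversal that contains $i,j$ and avoids $i',j'$. Choose a filling containing $(i',j')$ and, by Lemma 4, a tight solution of the subarray containing $(i,j)$. Exchanging the partners of $i$ and $i'$ preserves blocks and labels, so it gives another tight solution. Hence

$$\alpha_{ij}-\alpha_{i'j}=\alpha_{ij'}-\alpha_{i'j'}.$$

So two rows of $\alpha$ in one class differ by a constant. The same holds for columns. After subtracting multiples of the equations (1), we may therefore assume that $\alpha_{ij}$ depends only on the classes of $i$ and $j$.

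Fix a transversal and a filling. Lemma 4 gives numbers $y_v,y_0,\mu$ such that

$$\alpha_{ij}=y_i+y_j+y_0c_{ij}+\mu\,\pi(\gamma_{ij})$$

on the subarray. Extend $y$ to be constant on classes. The identity then holds on the whole array, so the face induced by (8) has dimension at least $n^2-2n-1$. This face is proper, because the left side of (8) vanishes at some point of $P$, and $P$ lies in the affine hull of $Q$. Hence it is a facet.

Conversely, let $\pi$ be the midpoint of distinct $\pi',\pi''\in\Pi(m,b)$. The inequality for $\pi'$ holds with equality on the face induced by $\pi$. If this face were a facet, we would have $(\pi'(\gamma_e))_e=\mu(\pi(\gamma_e))_e+yA$ and $1=\mu+yd$ for some $\mu$ and $y$. The zero cells have rank $2n$, so $y=0$ and $\mu=1$. All labels occur, so $\pi'=\pi$, a contradiction.

The assertion on $C(\mathcal B)$ now follows from Lemma 3 and the fact that the inequalities (3) induce facets of $Q$. ∎

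## 2.4 Separating the Two Known Classes

We use the following result of Nägele, Sudakov and Zenklusen [12, Theorem 1.2]. Fix a prime power $\kappa$ and a number $t$. An integer-valued submodular function on a lattice of sets $Y$ can be minimized in polynomial time subject to $t$ constraints of the form $|Y\cap S_i|\equiv d_i\pmod\kappa$.

**Theorem 5** *For each of the two classes of [1], there is a polynomial-time algorithm that, given a rational point $x\in P$, finds a violated inequality of the class or reports that there is none.*

**Proof.** Consider the second class. We enumerate the symmetries, the defining cells, and one member of each of the four sets. The last choice keeps the sets nonempty.

Ignore (11) for the moment. Each choice of the sets gives levels by the table of Section 2.2.2, and hence a value

$$G=\sum_e[-\gamma_e]x_e=3wx-\Lambda,$$

where $w$ is the coefficient vector in (10). When (11) holds, the inequality is violated iff $G<2$.

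Let $R_1\subseteq I_1$ and $R_2\subseteq I_2$ be the sets marked "rest" in the table, and put $C_1=K_C\cup\tilde K_C$ and $C_2=K_C$. Regard $(R_1,R_2,C_1,C_2)$ as a subset of the disjoint union of four ground sets. The condition $C_2\subseteq C_1$ and the fixed memberships define a lattice.

The cells that avoid $i_0,j_0,i_1,j_1$ contribute

$$x(R_1,J_2\setminus C_1)+x(R_2,J_2\setminus C_2)$$

to $wx$. This is a directed cut function. The contribution of the other cells is modular, and so is $\Lambda$. Hence $G$ is submodular.

Clear denominators and minimize $G$ subject to $\delta_1\equiv\delta_2\equiv0\pmod7$. We can do this in polynomial time by enumerating the residues of the four cardinalities. If no feasible choice has $G<2$, no inequality of this case is violated.

Suppose that a minimizer has $G<2$. We claim that it satisfies (11). Since $x\in P$,

$$\delta_1+1=x(K_R,J)+x(I,K_C)-x(B_3),\qquad\delta_2=x(\tilde K_R,J)+x(I,\tilde K_C)-x(B_2).$$

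Both right sides have coefficients $0,\pm1$. These coefficients vanish on the links $1,2,6,7,8,9$, which contain all zero cells avoiding $i_0,j_0,i_1,j_1$. The cells meeting these four nodes carry total weight at most 4, and the nonzero cells carry total weight at most $G<2$. So $|\delta_1+1|<6$ and $|\delta_2|<6$. The congruences force $\delta_1=\delta_2=0$, and we have found a violated inequality of the class.

For the first class, $G=2wx-\Lambda$, the threshold is 1, and the cut term is $x(I_2\setminus K_R,J_2\setminus K_C)$. Only $\delta_1$ occurs. The expression for $\delta_1+1$ vanishes on the links $1,\dots,5$, which contain all zero cells avoiding $i_0,j_0$. The same argument applies. ∎

# 3 Summary and Concluding Remarks

When all four $r_t$ are positive, every facet of every corner polyhedron at a feasible basis of $P$ gives a facet of $Q$. This family contains the two classes of [1] and all facets of rank one. Together with (1)–(3), it describes $Q$ when $s=2$. Of the questions in [1], separation of the two classes is settled for all parameters, and the $0,\pm1$ question is settled for $n\ge49$. We have not tried to lower this constant or the degree of the separation algorithm.

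We do not obtain a complete description for $s\ge3$. Inequality (8) has at most $m\le s$ different coefficients, so Corollary 1 shows that the corner facets are insufficient when $3\le s<n/240$. We leave open whether they are insufficient for every $s\ge3$, and how hard it is to separate the full family (8).
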